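# Local Replay Reproduces SGD and Communicates Almost Optimally

Claude

*Autonomous unpublished manuscript*

## Abstract

Local SGD is said to give a linear speedup because its error bound on $K$ workers matches the bound for one worker that runs $K$ times longer. We ask for a speedup of the run itself: the workers must compute the iterates of $N$ sequential SGD steps, to high accuracy, in time about $N/K$. How often do they have to communicate?

We answer this question, up to logarithmic factors, for convex $L$-smooth losses and arbitrary stepsizes $\eta_t\le 1/L$. Let $\tau=L\sum_t\eta_t$. Time $T$ and $R\le T$ communication rounds suffice for every sequence of losses if and only if $KT\gtrsim N$ and $RT\gtrsim\tau$. For a constant stepsize $\eta$, a near-linear speedup therefore takes $\tilde\Theta(1+K\eta L)$ rounds, however long the run is.

Our method, *local replay*, needs no server. Each worker reads only its own data and sends one vector per round to a neighbour. For the decreasing stepsizes used with local SGD, an asynchronous variant gives a speedup of order $K$ with a constant number of vectors per worker.

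## 1 Introduction

Stochastic gradient descent (SGD) generates the sequence
$$x_{t+1}=x_t-\eta_t\nabla f_t(x_t),\qquad t=0,\dots,N-1, \tag{1}$$
in $\mathbb R^d$. For a finite sum $F=\frac1n\sum_iF_i$, the loss $f_t=F_{i_t}$ is the one drawn in step $t$. Every step waits for the previous one, so the usual ways of employing $K$ workers change the algorithm. Mini-batch SGD averages $K$ gradients in each step [2]. Local SGD runs $K$ copies of (1) and averages them from time to time.

Stich [1] asked whether local SGD on $K$ workers is $K$ times faster than one instance of SGD, and how much communication this takes. For smooth strongly convex objectives he proved that, with $N$ gradients in total, order $\sqrt N$ rounds suffice to attain the $O(1/N)$ rate of sequential SGD. Later work lowered this to order $K$ rounds [3].

These results compare error bounds. They do not say that the workers find the model that sequential SGD would have found, or that they are faster on a given problem. Suppose, for instance, that all $f_t$ are equal and $\eta_t=1/L$. The $K$ copies then coincide, the stepsize cannot safely be multiplied by $K$, and averaging gains nothing.

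Here we take the question literally and require the workers to reproduce the run (1). Guarantees on the loss of sequential SGD then carry over, instance by instance and for every order of the data.

### 1.1 Contributions

The losses $f_0,\dots,f_{N-1}$ are convex and $L$-smooth, and $0<\eta_t\le1/L$. The sequence is fixed in advance and otherwise arbitrary. For random sampling we condition on the indices. Put
$$\varphi_t=\eta_tf_t,\qquad \ell_t=\eta_tL,\qquad \tau=\sum_t\ell_t,\qquad D=\max_{t\le N}\|x_t-x_0\|.$$
For $0<\delta<1$, a randomized method *$\delta$-reproduces* the run if it computes points $\hat z_0,\dots,\hat z_N$ with
$$\max_t\ \mathbb E\|\hat z_t-x_t\|^2\le\delta^2D^2 .$$
*Time* is the number of sequential gradient evaluations. We assume $K\le N$ and write $\Lambda=\log(2N/\delta)$. The symbols $\tilde O$, $\tilde\Theta$ and $\gtrsim$ hide powers of $\Lambda$.

Our main result is that, for $\delta\le 1/30$, $K$ workers can $\delta$-reproduce every such run in time $T$ with $R\le T$ communication rounds if and only if
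$$KT\gtrsim N\qquad\text{and}\qquad RT\gtrsim\tau . \tag{2}$$
It has three parts.

- **A method that sends single vectors** (Corollary 2.2). For $K\le\sqrt N$, local replay takes time $\tilde O(N/K)$ and $O(K\Lambda)$ rounds. Each worker sends one vector per round.
- **A lower bound** (Theorem 4.1). The conditions (2) are necessary for all randomized methods, even with shared data and messages of unlimited size.
- **Less communication for smaller stepsizes** (Theorem 5.1). For $K\le N/\sqrt\tau$, the factor $K$ in the communication cost can be replaced by $1+\tau K/N$. This matches the lower bound.

### 1.2 Related Work

**Communication for a small loss.** Woodworth et al. [4] determined, up to logarithms, the best worst-case loss attainable with intermittent communication and a bounded-variance oracle. When individual losses are smooth and can be evaluated repeatedly, variance reduction saves further rounds [5]. Novoselov et al. [6] give minimax rates for such an oracle under interpolation. We use the same kind of access. These methods minimize the objective along a path of their own and do not follow (1).

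**Parallel-in-time methods.** Parareal [7] and pipelined deferred correction [8] improve guesses for all parts of a trajectory at once. The closest published non-asymptotic guarantees that we know are for Picard iteration applied to Langevin dynamics [9, 10]. They use windows of length $O(1/L)$ in continuous time, and need at least order $\tau$ rounds. For (1) with $\eta_t=1/L$, this is no faster than running SGD.

Multigrid in time [11] and learned gradient surrogates [12] have been applied to optimization. Gauss–Newton methods [13] need Jacobians, and their guarantees depend on the stability of the dynamics. Sound combiners [14] preserve the sequential semantics of SGD for linear updates. None of these works gives a speedup for general convex losses with a number of rounds that is essentially independent of $N$.

**Techniques.** Our gradient estimator combines control variates [15], nested reference points [16] and randomized multilevel estimation [17]. Evaluating gradients at weighted averages appears in anytime online-to-batch conversion [18]. Paying for variance by pulling toward a reference point is the idea of Katyusha [19]. Our averages step back at the end of each block, like Lookahead [20], and are indexed like a Fenwick tree [21]. The lower bound uses the chain of [23], the hiding technique of [22], and a progress argument in the manner of [4].

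### 1.3 Outline

Section 2 states the method and its guarantee, and Section 3 gives the proof up to four lemmas. Section 4 contains the lower bound and Section 5 the asynchronous variant. The appendices supply the remaining proofs and the implementation.

## 2 Local Replay

A set of *cuts* $\mathcal C\subseteq\{1,\dots,N-1\}$ divides the steps into consecutive *stages*, with a new stage beginning at each cut. Let $G>|\mathcal C|$ be an integer. For now, each stage belongs to one worker.

In every round, each worker sweeps through its stage. It starts from the vector with which its predecessor ended the previous round. With exact gradient steps this would be correct after $G$ rounds, but would take as long as SGD. Local replay makes the sweeps about $G$ times cheaper by reusing gradients.

**Parameters.** Rounds are grouped into epochs of length $M$. Given a *gain* $B\ge2$, set
$$J=1+\lceil\log_2G\rceil,\quad M=2^{J-1},\quad \beta=\frac J{J+1},\quad \rho=B^{1/M},\quad w_k=\rho^{k-1},\quad b=3(J+1)B\ln B .$$
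Thus $G\le M<2G$. For a *node* $n\in\{1,\dots,2M\}$, let $2^{\nu(n)}$ be the largest power of two dividing $n$, and put
$$n^-=n-2^{\nu(n)},\qquad I_n=\{k:\ n^-<2k-1\le n\}.$$
The *path* of $n$ is the sequence $n,n^-,(n^-)^-,\dots,0$.

**Averages.** Fix a step $t$ and an epoch. Let $y_{t,0}$ be the *anchor* inherited from the previous epoch. Let $z^{(k)}_t$ be the guess for $x_t$ in round $k$ of this epoch. With $a_0=\beta^J/(\rho-1)$, define
$$a_n=a_{n^-}+\beta^{\nu(n)}\sum_{k\in I_n}w_k,\qquad a_ny_{t,n}=a_{n^-}y_{t,n^-}+\beta^{\nu(n)}\sum_{k\in I_n}w_kz_t^{(k)} . \tag{3}$$
Each $y_{t,n}$ is a weighted average of the anchor and of guesses for $x_t$.

**Gradient estimates.** In each epoch, for every $t$ and $1\le n<2M$, draw an independent coin $\zeta_{t,n}\in\{0,1\}$ with mean
$$q_{t,n}=\min\{1,\ b\,\ell_t\,2^{\nu(n)}/M\}.$$
Set
$$\hat g_{t,0}=\nabla\varphi_t(y_{t,0}),\qquad \hat g_{t,n}=\hat g_{t,n^-}+\frac{\zeta_{t,n}}{q_{t,n}}\bigl(\nabla\varphi_t(y_{t,n})-\nabla\varphi_t(y_{t,n^-})\bigr). \tag{4}$$
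Round $k$ uses $\hat g_{t,2k-1}$, which depends only on the guesses of rounds up to $k$. Only the nodes $2k-2$ and $2k-1$ are new in that round. A node $n\ge1$ costs two gradients if its coin is $1$ and none otherwise.

> **Algorithm 1: Local replay with $S$ epochs**
>
> 1. Set $y_{t,0}=x_0$ and $o_t^0=x_0$ for all $t$.
> 2. For each epoch $s=0,\dots,S-1$:
>    - Compute all $\hat g_{t,0}$ and draw new coins.
>    - For $k=1,\dots,M$, run round $r=sM+k$. The stages work in parallel. Each visits its steps $t$ in increasing order and sets
>      $$z_t^{(k)}=z_t^r=\begin{cases}x_0&t=0,\\ o_{t-1}^{r-1}&t\in\mathcal C,\\ o_{t-1}^{r}&\text{otherwise,}\end{cases}\qquad o_t^r=z_t^r-\hat g_{t,2k-1}.$$
>    - Replace each anchor $y_{t,0}$ by $y_{t,2M}$.
> 3. With $R=SM$ and $z_N^r=o_{N-1}^r$, output $\hat z_t=z_t^R$.

Steps whose new coins are zero need not be visited explicitly. Appendix C gives an implementation with $O(J)$ vector operations per gradient evaluation.

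### 2.1 Variance Reduction in Local Replay

A typical sweep refreshes only a fraction of about $1/M$ of the gradients and multiplies each correction by about $M$. Two features keep this stable.

First, *a coin never affects the guesses at its own step*. The coins of step $t$ change only guesses for later steps. A correction can therefore be reused in many rounds without introducing bias, and we can analyze all rounds together by induction over $t$.

Second, *the discount $\beta$ pays for the variance*. At the end of every dyadic block of rounds, the average (3) moves slightly back toward its value at the start of the block. By convexity, this gains a term proportional to the squared change of the gradient over the block. The variance of (4) consists of the same terms. The total discount satisfies $\beta^J\ge1/e$.

### 2.2 Convergence Result and Discussion

**Theorem 2.1.** *Let each $\varphi_t$ be convex and $\ell_t$-smooth with $0<\ell_t\le1$, and let $x_{t+1}=x_t-\nabla\varphi_t(x_t)$. For every set of fewer than $G$ cuts, Algorithm 1 satisfies*
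$$\max_{t\le N}\ \mathbb E\|\hat z_t-x_t\|^2\le 3G(1+\tau)\,B^{1-S}D^2 .$$
*In particular, it $\delta$-reproduces the run when*
$$S=1+\bigl\lceil\log_B\bigl(3G(1+\tau)/\delta^2\bigr)\bigr\rceil. \tag{5}$$

**Corollary 2.2.** *Give each of $K$ workers at most $\lceil N/K\rceil$ consecutive steps, and take $G=K$ and $B=2$. Local replay $\delta$-reproduces the run in $O(K\Lambda)$ rounds and expected time*
$$O\Bigl(\Bigl(\frac NK\log^2(2K)+K\log K\Bigr)\Lambda\Bigr).$$
*Each worker evaluates only its own losses and sends at most one vector per round, to its successor.*

**Remark 2.3 (Proximal steps).** The proximal map of a proper closed convex function is a unit gradient step on its Moreau envelope, which is convex and $1$-smooth. Theorem 2.1 therefore also covers projected and proximal SGD, with each proximal map counted as a step with $\ell_t=1$.

**Speedup and rounds.** For $K\le\sqrt N$, the speedup is $K$ up to logarithmic factors. A round lasts $\tilde O(N/K^2)$ gradient evaluations on average, and the number of rounds depends on $N$ only through $\Lambda$. This includes the example from the introduction in which averaging gains nothing.

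**Transfer of guarantees.** Let $F$ be $L$-smooth with minimum $F^\star$. Let $\bar x$ be a fixed convex combination of the $x_t$, and let $\bar z$ be the same combination of the $\hat z_t$. Smoothness and $\|\nabla F\|^2\le2L(F-F^\star)$ give $F(\bar z)-F^\star\le2(F(\bar x)-F^\star)+L\|\bar z-\bar x\|^2$. Hence
$$\mathbb EF(\bar z)-F^\star\le2\bigl(F(\bar x)-F^\star\bigr)+L\delta^2D^2 . \tag{6}$$
This applies to the training and the population loss, to the last iterate, and to any number of passes in any order. It needs no strong convexity, variance bound or similarity between workers.

**Costs.** In contrast to [1], every individual loss must be convex and smooth, and it is evaluated at several points. Each worker also stores $\tilde O(N/K)$ vectors in expectation.

## 3 Proof Outline

The four lemmas below are proved in Appendix A. In the first two we fix one step and one epoch and drop the index $t$. The function $h$ is convex and $\ell$-smooth with $\min h=h(0)=0$. The vectors $y_0,z^{(1)},\dots,z^{(M)}$ are arbitrary and deterministic, the $y_n$ are given by (3), and
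$$g_n=\nabla h(y_n),\qquad V=\frac{(1-\beta)a_0}{\ell}\sum_{n=1}^{2M-1}\|g_n-g_{n^-}\|^2 .$$

**The gain from averaging.** The main inequality makes the second observation of Section 2.1 precise.

**Lemma 3.1.**
$$2\sum_{k=1}^Mw_k\langle g_{2k-1},z^{(k)}\rangle\ \ge\ \frac1\ell\sum_{k=1}^Mw_k\|g_{2k-1}\|^2+\frac{2}{\rho-1}\bigl(B\,h(y_{2M})-h(y_0)\bigr)+V .$$

**Bounding the variance.** The sampling probabilities are chosen so that $V$ covers the noise.

**Lemma 3.2.** *Define $\hat g_n$ by (4) with $h$ in place of $\varphi_t$. Then $\mathbb E\hat g_n=g_n$ and*
$$\sum_{k=1}^Mw_k\,\mathbb E\|\hat g_{2k-1}-g_{2k-1}\|^2\le V .$$

**Bounding the deviation.** We measure the error at step $t$ over all rounds at once, with larger weights on later rounds:
$$\Phi_t=\sum_{r=1}^R\rho^{r-1}\,\mathbb E\|z_t^r-x_t\|^2,\qquad \Phi_t^+=\sum_{r=1}^R\rho^{r-1}\,\mathbb E\|o_t^r-x_{t+1}\|^2 .$$

**Lemma 3.3.** $\ \Phi_t^+\le\Phi_t+\ell_tD^2/(\rho-1)$.

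**Counting gradients.** The *length* of a sweep is the largest number of gradients that any stage evaluates in it, not counting the $\hat g_{t,0}$.

**Lemma 3.4.** *Suppose that the $\ell_t$ sum to at most $\tau_{\max}$ in every stage. Then the expected total length of the $M$ sweeps of an epoch is at most $4bJ\tau_{\max}+2M\ln G$.*

**Proof of Theorem 2.1.** We have $\Phi_0=0$. If $t+1\notin\mathcal C$, then $\Phi_{t+1}=\Phi_t^+$. At a cut the sequence is shifted by one round and begins with $x_0$, so $\Phi_{t+1}\le D^2+\rho\,\Phi_t^+$. There are at most $G-1$ cuts. Lemma 3.3 therefore gives, for all $t$,
$$\rho^{R-1}\,\mathbb E\|z_t^R-x_t\|^2\le\Phi_t\le\rho^{G-1}\Bigl(\frac\tau{\rho-1}+G\Bigr)D^2 .$$
Finally, $\rho^{G-R}\le\rho^{M-SM}=B^{1-S}$ and $1/(\rho-1)\le M/\ln B\le3G$. ∎

**Proof of Corollary 2.2.** By (5), $S=O(\Lambda)$, and so $R=SM=O(K\Lambda)$. Computing the $\hat g_{t,0}$ takes time $\lceil N/K\rceil$ per epoch. For the sweeps, apply Lemma 3.4 with $\tau_{\max}=\lceil N/K\rceil$ and $bJ=O(\log^2(2K))$. ∎

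## 4 A Matching Lower Bound

**Model.** The $K$ workers know $N$, $L$, $x_0$ and the stepsizes, and they share random bits. Any worker may query any pair $(t,x)$ and receives $f_t(x)$ and $\nabla f_t(x)$. A query may depend on everything seen by any worker in earlier rounds, and on the worker's own answers in the current round. The length of a round is the largest number of queries made in it by one worker. The method uses at most $R$ rounds of total length at most $T$, and then outputs a point $\hat z$.

**Theorem 4.1.** *There is a universal constant $c_0>0$ with the following property. Fix any stepsizes $0<\eta_t\le1/L$. Suppose that, in every dimension and for every sequence of convex $L$-smooth losses, a method achieves $\|\hat z-x_N\|\le D/10$ with probability at least $3/4$. Then*
$$KT\ge\frac N2\qquad\text{and}\qquad \min\{R,T\}\cdot T\ge\frac{c_0\,\tau}{\log^2(2K)} .$$

The proof is in Appendix B. The second bound is proved on a finite sum with independent uniform sampling, the sampling scheme of [1]. The links of a chain are hidden among $2H$ components, where $H\approx T/R$. SGD traverses about $\sqrt{\tau/H}$ links, whereas $K$ workers discover only $O(\log 2K)$ links per round.

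The theorem applies to methods that $\frac1{30}$-reproduce the run in bounded expected time. Stop such a method at eight times its expected time. By Markov's inequality it then fails with probability at most $\frac19+\frac18<\frac14$.

For stepsizes of order $1/L$ and time $\tilde O(N/K)$, the theorem requires $R\gtrsim K$. So the number of rounds in Corollary 2.2 is optimal in that case, up to logarithms.

## 5 Asynchronous Local Replay

For smaller stepsizes the sweeps are cheap, and most of the work lies in computing the $\hat g_{t,0}$. Several workers can then share a stage.

Fix an integer $m$ with $N/K\le m\le N$, and give each worker a block of at most $m$ consecutive steps. Let $\tau^{(i)}$ be the sum of the $\ell_t$ before block $i$. Workers with the same value of $\lfloor\tau^{(i)}/m\rfloor$ form a *team*, and the steps of a team form a stage. There are at most
$$G=\lceil\tau/m\rceil$$
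stages. At the start of an epoch, all workers compute their $\hat g_{t,0}$ simultaneously. The sweeps can be organized in two ways.

- **Asynchronous.** Within a team, each worker sweeps its block as soon as the vector from its predecessor arrives, and passes the result on. Workers evaluate only their own losses.
- **Synchronous.** One member performs all sweeps of the team. In one extra round per epoch, the members receive their anchors from it and return the $\hat g_{t,0}$. This uses shared data and long messages, and fits the model of Section 4.

**Theorem 5.1.** *With $S$ as in (5), both versions $\delta$-reproduce the run in expected time*
$$O\Bigl(S\bigl(m+\min\{\tau,m\}\,B\log B\,\log^2(2G)+G\log G\bigr)\Bigr).$$
*In the asynchronous version each worker sends at most $2GS$ vectors. The synchronous version uses at most $2GS$ rounds.*

*Proof.* Both versions execute Algorithm 1, so Theorem 2.1 gives the accuracy. The $\ell_t$ sum to at most $m$ in a block, and hence to at most $\min\{\tau,2m\}$ in a stage. The $\hat g_{t,0}$ take time $m$ per epoch, and Lemma 3.4 bounds the rest. An epoch costs $M$ vectors per worker in the first version and $M+1\le2G$ rounds in the second. ∎

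**The full trade-off.** Suppose that $KT\ge N$, $RT\ge\tau$ and $1\le R\le T$. If $T\ge N$, one worker runs SGD. Otherwise take $m=T$ and $B=2$. Then $G\le R\le T$, so the synchronous version uses time $\tilde O(T)$ and $\tilde O(R)$ rounds. Together with Theorem 4.1, this proves (2).

**Rounds for a linear speedup.** For $K\le N/\sqrt\tau$, time $\tilde O(N/K)$ takes
$$\tilde\Theta\bigl(1+\tau K/N\bigr)$$
rounds. For a constant stepsize this is $\tilde\Theta(1+K\eta L)$. More than $N/\sqrt\tau$ workers do not help, because Theorem 4.1 forces $T\gtrsim\sqrt\tau$.

**Constant communication.** Fix $\epsilon,p>0$, and suppose that $K\le N^{1-\epsilon}/\tau$ and $\delta=N^{-p}$. Take $m=\lceil N/K\rceil$ and $B=\max\{2,N^{\epsilon/2}\}$. Then $G=1$, $S=O(1)$ and $\tau B\log B=O(m)$. The expected time is $O(N/K)$, with no logarithmic factor, and each worker sends $O(1)$ vectors. The constants depend only on $\epsilon$ and $p$.

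This covers the stepsizes $\eta_t=4/(\mu(a+t))$ of [1], where $\mu$ is the strong convexity constant, since they give $\tau=O((L/\mu)\log N)$. By (6), the convergence rate of sequential SGD carries over.

## 6 Conclusion

For convex smooth losses, $K$ workers can reproduce a run of SGD nearly $K$ times faster than one worker. Up to logarithms, the feasible combinations of time and rounds are exactly those in (2).

Several questions remain. We have not determined the logarithmic factors, and we do not know whether the memory can be reduced at the same communication cost. Our lower bound counts rounds, so fully asynchronous protocols might need fewer than $1+\tau K/N$ vectors per worker. The practical performance of the method has not been tested.

## References

[1] S. U. Stich. Local SGD converges fast and communicates little. ICLR 2019. arXiv:1805.09767.

[2] O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. JMLR, 2012.

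[3] A. Spiridonoff, A. Olshevsky, I. Ch. Paschalidis. Communication-efficient SGD: From local SGD to one-shot averaging. arXiv:2106.04759.

[4] B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT 2021.

[5] J. D. Lee, Q. Lin, T. Ma, T. Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595.

[6] K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation: The role of oracle models. arXiv:2610.38354.

[7] J.-L. Lions, Y. Maday, G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». C. R. Acad. Sci. Paris, 2001.

[8] A. Christlieb, C. Macdonald, B. Ong. Parallel high-order integrators. SIAM J. Sci. Comput., 2010.

[9] N. Anari, S. Chewi, T.-D. Vuong. Fast parallel sampling under isoperimetry. COLT 2024.

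[10] H. Zhou, M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. ICML 2025.

[11] G. H. M. Araújo, O. A. Krzysik, H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879.

[12] Y. Shu, J. Fang, Y. T. He, F. R. Yu. OptEx: Expediting first-order optimization with approximately parallelized iterations. arXiv:2402.11427.

[13] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817.

[14] S. Maleki, M. Musuvathi, T. Mytkowicz. Parallel stochastic gradient descent with sound combiners. arXiv:1705.08030.

[15] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS 2013.

[16] D. Zhou, P. Xu, Q. Gu. Stochastic nested variance reduction for nonconvex optimization. NeurIPS 2018.

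[17] C.-H. Rhee, P. W. Glynn. Unbiased estimation with square root convergence for SDE models. Operations Research, 2015.

[18] A. Cutkosky. Anytime online-to-batch, optimism and acceleration. ICML 2019.

[19] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC 2017.

[20] M. R. Zhang, J. Lucas, G. Hinton, J. Ba. Lookahead optimizer: k steps forward, 1 step back. NeurIPS 2019.

[21] P. M. Fenwick. A new data structure for cumulative frequency tables. Software: Practice and Experience, 1994.

[22] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS 2016.

[23] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

## A Missing Proofs for Local Replay

We use the standard inequality [23, Theorem 2.1.5] that every convex $\ell$-smooth function $h$ on $\mathbb R^d$ satisfies
$$h(y')-h(y)-\langle\nabla h(y),y'-y\rangle\ge\frac1{2\ell}\|\nabla h(y')-\nabla h(y)\|^2 . \tag{7}$$

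**Proof of Lemma 3.1.** Represent a point $y$ of mass $a>0$ by the pair $P=(a,ay)$, and let $\Psi(P)=a\,h(y)$. With $g=\nabla h(y)$,
$$\nabla\Psi(P)=\bigl(h(y)-\langle g,y\rangle,\ g\bigr),\qquad \langle\nabla\Psi(P),P\rangle=\Psi(P).$$
For $P'=(a',a'y')$, the Bregman divergence of $\Psi$ is therefore $a'$ times the left side of (7):
$$\Delta(P',P):=\Psi(P')-\Psi(P)-\langle\nabla\Psi(P),P'-P\rangle\ge\frac{a'}{2\ell}\|\nabla h(y')-\nabla h(y)\|^2 . \tag{8}$$

Let $P_n=(a_n,a_ny_n)$. Consider the binary tree of dyadic intervals $I=(s,s+2^j]\subseteq(0,2M]$, where $2^j$ divides $s$. For each of them put
$$U_I=\sum_{k:\,2k-1\in I}w_k\,(1,z^{(k)}),\qquad Q_I=P_s+\beta^jU_I,\qquad \Gamma_I=\beta^{-j}\bigl(\Psi(Q_I)-\Psi(P_s)\bigr).$$
By (3), $Q_I=P_n$ whenever $I=(n^-,n]$.

*Leaves.* If $I=(2k-1,2k]$, then $U_I=0$ and $\Gamma_I=0$. If $I=(2k-2,2k-1]$, then $U_I=P_{2k-1}-P_{2k-2}$, and the definition of $\Delta$ gives
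$$w_k\bigl\langle\nabla\Psi(P_{2k-1}),(1,z^{(k)})\bigr\rangle=\Gamma_I+\Delta(P_{2k-2},P_{2k-1}). \tag{9}$$

*Inner intervals.* Let $j\ge1$, and let $I'$ and $I''$ be the left and right halves of $I$. The midpoint $n=s+2^{j-1}$ has $n^-=s$, so $P_n=Q_{I'}$. It follows that $Q_{I''}=P_s+\beta^{j-1}U_I$, and hence
$$\Gamma_{I'}+\Gamma_{I''}=\beta^{1-j}\bigl(\Psi(Q_{I''})-\Psi(P_s)\bigr),\qquad Q_I=(1-\beta)P_s+\beta Q_{I''} .$$
Consequently
$$\begin{aligned}\Gamma_{I'}+\Gamma_{I''}-\Gamma_I&=\beta^{-j}\bigl[(1-\beta)\Psi(P_s)+\beta\Psi(Q_{I''})-\Psi(Q_I)\bigr]\\&=\beta^{-j}\bigl[(1-\beta)\Delta(P_s,Q_I)+\beta\Delta(Q_{I''},Q_I)\bigr]\\&\ge(1-\beta)\,\Delta(P_s,Q_I).\end{aligned} \tag{10}$$

*Summation.* Add (9) over all $k$ and apply (10) at every inner interval. All divergences are nonnegative, and we keep only those of the intervals $(n^-,n]$ with $n<2M$. This gives
$$\sum_{k=1}^Mw_k\bigl\langle\nabla\Psi(P_{2k-1}),(1,z^{(k)})\bigr\rangle\ge\Gamma_{(0,2M]}+(1-\beta)\sum_{n=1}^{2M-1}\Delta(P_{n^-},P_n). \tag{11}$$
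Since $a_{n^-}\ge a_0$, the last term is at least $V/2$ by (8). Since $a_{2M}=a_0+\beta^J(B-1)/(\rho-1)=Ba_0$,
$$\Gamma_{(0,2M]}=\frac{B\,h(y_{2M})-h(y_0)}{\rho-1}.$$
Finally, (7) with $y'=0$ gives $h(y_n)-\langle g_n,y_n\rangle\le-\|g_n\|^2/(2\ell)$. Thus
$$\langle\nabla\Psi(P_n),(1,z)\rangle\le\langle g_n,z\rangle-\frac{\|g_n\|^2}{2\ell}.$$
Insert these three facts into (11) and multiply by two. ∎

**Proof of Lemma 3.2.** Unrolling (4) along the path of $n'$ shows that $\mathbb E\hat g_{n'}=g_{n'}$. The coins are independent, so
$$\mathbb E\|\hat g_{n'}-g_{n'}\|^2=\sum_{n\ge1\text{ on the path of }n'}\Bigl(\frac1{q_n}-1\Bigr)\|g_n-g_{n^-}\|^2 .$$
A node $n\ge1$ lies on the path of $n'$ exactly when $n\le n'<n+2^{\nu(n)}$. It therefore contributes to at most $2^{\nu(n)}$ rounds, each of weight $w_k\le B/\rho$.

If $q_n=1$, its contribution is zero. Otherwise the total coefficient of $\|g_n-g_{n^-}\|^2$ is at most
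$$\frac{2^{\nu(n)}B}{\rho\,q_n}=\frac{BM}{\rho\,b\,\ell}=\frac1{3(J+1)\,\ell\,\rho\ln\rho}\le\frac{\beta^J}{(J+1)(\rho-1)\,\ell}=\frac{(1-\beta)a_0}\ell .$$
Here we used $\beta^J\ge1/3$ and $\rho-1\le\rho\ln\rho$. ∎

**Proof of Lemma 3.3.** Condition on all coins, from all epochs, of the steps before $t$. This fixes $z_t^r$ for every $r$, and hence every average $y_{t,n}$ in every epoch. The coins of step $t$ remain independent with their original law. Let
$$h(v)=\varphi_t(x_t+v)-\varphi_t(x_t)-\langle\nabla\varphi_t(x_t),v\rangle .$$
This function is convex and $\ell_t$-smooth, with $\min h=h(0)=0$.

Fix an epoch and write $z^{(k)}=z_t^{(k)}-x_t$, $y_n=y_{t,n}-x_t$ and $\hat g_n=\hat g_{t,n}-\nabla\varphi_t(x_t)$. These vectors satisfy (3) and (4) for $h$, and $o_t^r-x_{t+1}=z^{(k)}-\hat g_{2k-1}$. By Lemma 3.2, then Lemma 3.1 and $\ell_t\le1$,
$$\begin{aligned}\sum_kw_k\,\mathbb E\|z^{(k)}-\hat g_{2k-1}\|^2&\le\sum_kw_k\Bigl(\|z^{(k)}\|^2-2\langle g_{2k-1},z^{(k)}\rangle+\|g_{2k-1}\|^2\Bigr)+V\\&\le\sum_kw_k\|z^{(k)}\|^2+\frac2{\rho-1}\bigl(h(y_0)-B\,h(y_{2M})\bigr).\end{aligned}$$

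Multiply the inequality for epoch $s$ by $B^s$, noting that $B^sw_k=\rho^{r-1}$, and sum over $s$. The terms in $h$ telescope, because $y_{2M}$ is the next anchor. Since $h\ge0$, their sum is at most $2h(x_0-x_t)/(\rho-1)\le\ell_tD^2/(\rho-1)$. Taking the expectation over the earlier coins completes the proof. ∎

**Proof of Lemma 3.4.** In sweep $k$, a stage evaluates $2X$ gradients, where $X$ is the number of its new coins that equal $1$. The mean of $X$ is at most
$$\mu_k=\frac{b\,\tau_{\max}}M\sum_{n\in\{2k-2,\,2k-1\},\ n\ge1}2^{\nu(n)} .$$
Independence gives $\mathbb Ee^X\le e^{(e-1)\mu_k}\le e^{2\mu_k}$. By Jensen's inequality, the maximum of $X$ over at most $G$ stages has expectation at most $\ln G+2\mu_k$.

For each $j<J$ there are $M/2^j$ nodes $n<2M$ with $\nu(n)=j$. Hence $\sum_k\mu_k=bJ\tau_{\max}$, and the claim follows. ∎

## B Missing Proof for the Lower Bound

We prove Theorem 4.1. By translation, assume $x_0=0$. Symbols introduced in this appendix are local to it.

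**The bound on work.** Take $d=N$ and $f_t(x)=-\sigma_t\langle e_t,x\rangle/\eta_t$, with orthonormal $e_t$ and independent uniform signs $\sigma_t$. Then $x_N=\sum_t\sigma_te_t$ and $D=\sqrt N$. If $KT<N/2$, more than $N/2$ losses are never queried. Flipping all their signs preserves the transcript and moves $x_N$ by more than $D$. The success probability is then at most $1/2$.

**Rounds of equal length.** Empty rounds can be dropped, so we may replace $R$ by $\min\{R,T\}$. Let $H=\lceil T/R\rceil$, so that $RH\le2T$. Splitting long rounds gives a method with $2R$ rounds and at most $H$ queries per worker in each. Put
$$u=\lceil16R(3+\log_2K)\rceil .$$
We derive a contradiction from $\tau\ge10^6Hu^2$. This proves the theorem, since $Hu^2=O(RT\log^2(2K))$.

**The instance.** Let $n=2H$, $r=2\sqrt{2u}$ and $\varepsilon=1/\tau$. Independently choose:

- a uniformly random orthonormal family $v_1,\dots,v_{2u}\in\mathbb R^d$;
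- uniform labels $\pi_1,\dots,\pi_{2u}\in\{1,\dots,n\}$;
- uniform indices $i_0,\dots,i_{N-1}\in\{1,\dots,n\}$.

Write $s_0=1$, $s_j=\langle v_j,x\rangle$ and $\psi(s)=\frac12\max\{|s|-\varepsilon,0\}^2$. We call $\psi(s_j-s_{j-1})$ the $j$th *link*. For $0\le c\le2u$, define
$$E_i^c(x)=\sum_{1\le j\le c:\ \pi_j=i}\psi(s_j-s_{j-1}),\qquad Q(x)=5\|x\|^2-5r^2,$$
$$F_i^c(x)=\frac L{2000}\max_{0\le\theta\le1}\Bigl\{(1-\theta)E_i^c(x)+\theta Q(x)-\frac{r^2\theta^2}2\Bigr\}.$$
The losses are $f_t=F_{i_t}^{2u}$.

Each $E=E_i^c$ is convex and $4$-smooth, with $0\le E\le4\|x\|^2+1$ and $\|\nabla E\|\le4\|x\|+2$. So $F_i^c$ is convex, as a maximum of convex functions. The maximizing $\theta$ is $(Q-E)/r^2$ clipped to $[0,1]$. It equals $0$ for $\|x\|\le r$ and $1$ for $\|x\|\ge3r$.

The maximum has gradient $(1-\theta)\nabla E+\theta\nabla Q$. On the ball of radius $3r$ we have $\|\nabla Q-\nabla E\|\le43r$. This gradient is therefore Lipschitz with constant $10+43^2\le2000$, and $F_i^c$ is $L$-smooth.

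**SGD reaches the end of the chain.** The point $x^\star=\sum_jv_j$ has norm $r/2$ and minimizes every loss. Gradient steps with $\eta_t\le1/L$ are nonexpansive. Hence $\|x_t\|\le r$ for all $t$, so $D\le r$ and $\theta=0$ along the run.

Let $x_t'$ be the run, with the same indices, on the quadratics obtained from $\frac L{2000}E_i^{2u}$ by setting $\varepsilon=0$. This changes $\nabla E_i^{2u}$ by at most $\varepsilon r$, so
$$\|x_N-x_N'\|\le\tau\varepsilon r/2000=r/2000 .$$

For $\varepsilon=0$ we have $E_i^{2u}(x)=\frac12\langle x-x^\star,A_i(x-x^\star)\rangle$ with $0\preceq A_i\preceq4I$. The errors $x_t'-x^\star$ lie in the span of the $v_j$. For $w=\sum_j\omega_jv_j$ and $\omega_0=0$, Cauchy–Schwarz gives
$$\sum_i\langle w,A_iw\rangle=\sum_j(\omega_j-\omega_{j-1})^2\ge\frac{\|w\|^2}{4u^2}.$$
Also, $\|(I-\alpha A_i)w\|^2\le\|w\|^2-\alpha\langle w,A_iw\rangle$ for $\alpha=\ell_t/2000$. Averaging over the indices,
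$$\mathbb E\|x_N'-x^\star\|^2\le2u\exp\Bigl(-\frac\tau{16000Hu^2}\Bigr)\le2u\,e^{-62}.$$
By Markov's inequality, with probability at least $7/8$,
$$\|x_N-x^\star\|\le0.1\sqrt u . \tag{12}$$

**An idealized execution.** Give every worker a counter $c$, initially $0$. When it queries $(t,x)$, increase its counter by one if $c<2u$ and $\pi_{c+1}=i_t$. Then answer with the value and gradient of $F_{i_t}^c$, using the updated counter. After each round, set all counters to their maximum. The limits on rounds and queries remain enforced.

Call a query *bad* if $\|x\|\le3r$ and $|\langle v_j,x\rangle|>\varepsilon/2$ for some $j>c$, where $c$ is the counter before the query. Treat the output as one more query, made with the final counter.

A query that is not bad receives the true answer. If $\|x\|>3r$, the answer depends only on $Q$. Otherwise all links $j\ge c+2$ have zero value and gradient at $x$, and link $c+1$ either has been included or does not belong to $f_t$. So the idealized and true executions coincide unless a bad query occurs.

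To bound the probability of a bad query, fix the random bits, the labels and the indices. The event that a given query is made with counter $c$ is determined by $v_1,\dots,v_c$, and on that event so is the query point. Given these vectors, each $v_j$ with $j>c$ is uniform on the unit sphere of their orthogonal complement. By Chebyshev's inequality, the query is bad with probability at most
$$2u\cdot\frac{36r^2}{\varepsilon^2(d-2u)} .$$
There are at most $2RHK+1$ queries. For large $d$, with probability at least $7/8$ none is bad.

**The counter grows slowly.** Now fix the random bits, the indices and the vectors $v_j$. The event that a round starts with counter $c$ is determined by $\pi_1,\dots,\pi_{c+1}$, and on that event so is the history before the round.

Suppose that a worker has just reached a value $j\ge c+1$ in this round. The queries that it would make in the rest of the round, if its counter stayed at $j$, are determined by $\pi_1,\dots,\pi_j$. There are at most $H$ of them, and $\pi_{j+1}$ is independent and uniform. The worker therefore advances again with probability at most $H/n=1/2$.

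So a worker gains at least $1+k$ in a round with probability at most $2^{-k}$. The expected gain of the best worker is at most
$$1+\sum_{k\ge1}\min\{1,K2^{-k}\}\le3+\log_2K .$$
After $2R$ rounds the expected counter is at most $u/8$. With probability at least $7/8$, the final counter is at most $u$.

**Conclusion.** With probability at least $5/8$, inequality (12) holds, no query is bad, and the final counter is at most $u$. Suppose that the method also succeeds. Then
$$\|\hat z-x^\star\|\le r/10+0.1\sqrt u<0.4\sqrt u,$$
and in particular $\|\hat z\|\le3r$. As the output is not bad, $|\langle v_j,\hat z\rangle|\le1/2$ for all $j>u$. This gives $\|\hat z-x^\star\|\ge\sqrt u/2$, which is impossible. The success probability on the random instance is thus at most $3/8$, contrary to the hypothesis. ∎

## C Comments on Implementation Issues

Executed literally, Algorithm 1 touches every step in every round. The following bookkeeping avoids this, so that the speedup also holds for vector arithmetic.

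Fix a worker whose block starts at $t_0$, and fix an epoch. Let $u^{(k)}=z^{(k)}_{t_0}$ be its input in round $k$. Define
$$C_0(t)=\sum_{t_0\le t'<t}\hat g_{t',0},\qquad C_n(t)=\sum_{t_0\le t'<t}(\hat g_{t',n}-\hat g_{t',n^-})\quad(n\ge1).$$
For $n\ge1$, the function $C_n$ changes only after steps whose coin is $1$. It is stored as a sorted list of values and read by binary search. Then
$$z_t^{(k)}=u^{(k)}-\sum_{n\text{ on the path of }2k-1}C_n(t).$$

For odd $n$, this is the only guess that (3) requires. For even $n$, let $\omega_{n'}$ be the sum of $w_k$ over those $k$ for which $n'$ lies on the path of $2k-1$. Then
$$\sum_{k\in I_n}w_kz_t^{(k)}=\sum_{k\in I_n}w_ku^{(k)}-\Bigl(\sum_{k\in I_n}w_k\Bigr)\sum_{n'\text{ on the path of }n^-}C_{n'}(t)-\sum_{n^-<n'<n}\omega_{n'}C_{n'}(t).$$
The first sum on the right does not depend on $t$. The last sum is again a step function of $t$, and is built once by merging the lists involved. Each list enters at most $J$ such merges.

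Walking along a path from node $0$ now yields all its averages $y_{t,n}$, at any chosen step $t$, in $O(J)$ look-ups and vector operations. The cost is therefore $O(J)$ vector operations per gradient evaluation, plus $O(J)$ per worker and round.

The coins need not be drawn one by one either. The probability $q_{t,n}$ depends only on $t$ and $\nu(n)$. The next successful coin can be sampled by binary search in precomputed sums of $-\ln(1-q_{t,n})$, with the steps where $q_{t,n}=1$ listed separately.
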